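# Foundations of Uniform Convergence under Limited Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for dependent data usually require large groups of examples to be almost jointly independent, whereas many models control only a few examples at a time. We determine how much independence the Vapnik–Chervonenkis theorem needs. For $k$-wise independent samples of size $m$ and classes of VC dimension $d$, distribution-free uniform convergence holds if and only if $k\ge d+1$. It holds at the rate $m^{-1/2}$ if and only if $k\ge 2d+2$. We extend the upper bounds to approximately independent examples and time series, and show that strong mixing alone gives no rate at all.

## 1 Introduction

Uniform convergence of empirical frequencies underlies much of learning theory, statistics and computational geometry. For $m$ independent examples and a class of VC dimension $d$, the expected largest deviation is $O(\sqrt{d/m})$ under every distribution [20, 11]. We study how much of the independence assumption this conclusion uses.

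The usual treatment of dependent data splits the sample into groups and compares each group with an independent sample. It covers $\beta$-mixing processes [21, 4, 13, 15] and dependency graphs [22]. The groups must grow with $m$, so the assumption concerns an unbounded number of examples. The same is true of Dobrushin-type conditions [8].

In other settings only small groups are controlled. Hash functions produce $k$-wise independent samples, and survey designs are analyzed through inclusion probabilities of low order [6]. For forecasting many time series at once, Kuznetsov and Mariet [14] proposed to condition on the past and compare the series with an independent *tangent collection*. They measure the error by an expected mixing coefficient between two series.

Existing guarantees under such assumptions need more than finite VC dimension. They depend on the size of the domain [10], on ranges being defined by a few points [18], or on bracketing numbers [3]. VC classes do obey a uniform law of large numbers for each fixed ergodic process [1], and they have finite bracketing numbers for each fixed distribution [2], but neither result gives a distribution-free rate. To our knowledge, the following questions were open:

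- Is there an order of independence, depending only on $d$, that guarantees uniform convergence? What is the smallest such order, and which order gives the rate $m^{-1/2}$?
- Can closeness in total variation be weakened to strong mixing?

We answer both. The two orders are exactly $d+1$ and $2d+2$ (Table 1). Strong mixing is insufficient, even at an exponential rate, but fast strong mixing suffices when combined with fast mixing of order $d+1$.

**Table 1.** Worst-case expected uniform deviation for $k$-wise independent samples, up to factors depending on $d$.

| Order | Upper bound | Lower bound |
|---|---|---|
| $k\le d$ | $1$ | $1$ |
| $k=d+1$ | $m^{-1/(d+1)}\log m$ | $m^{-1/(d+1)}$ |
| $d+1<k\le 2d$ | $m^{-(1-d/k)}\log m$ | $m^{-\ln(k/d)}$ and $\omega(m^{-1/2})$ |
| $k=2d+1$ | $m^{-1/2}\log m$ | $\omega(m^{-1/2})$ |
| $k\ge 2d+2$ | $m^{-1/2}$ | $m^{-1/2}$ |

Our upper bounds use the tangent comparison of [14], applied to $k$ examples at a time. The obstacle is that symmetrization is unavailable for the sample. We instead symmetrize only the tangent collection, and transfer the probability of a single event about $k$ points.

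Section 2 states the problem and Section 3 develops the tools. Upper bounds are in Section 4 and lower bounds in Section 5. Section 6 treats strong mixing. All proofs are in the appendices.

## 2 Learning with limited independence

The learner observes examples $Z_1,\dots,Z_m$ in a standard Borel space. A $\sigma$-field $\mathcal P$ represents the past and is trivial unless stated otherwise. Let $P_i$ be the law of $Z_i$ given $\mathcal P$, let $P=\frac1m\sum_iP_i$, and let $\widehat P$ be the empirical measure.

Throughout, $\mathcal H$ is a countable class of measurable sets with VC dimension at most $d$, where $d\ge1$. We study the generalization gap
$$\Phi=\sup_{h\in\mathcal H}|\widehat P(h)-P(h)|.$$
If $\mathcal H$ consists of the error sets of a family of classifiers, empirical risk minimization has excess risk at most $2\Phi$.

The sample is *$k$-wise independent* if any $k$ of its examples are independent. For $m\ge k$, let $U(d,k,m)$ be the supremum of $\mathbb E\Phi$ over all such classes and all identically distributed $k$-wise independent samples. It is nonincreasing in $k$.

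We write $C$ for absolute constants and $C_d,c_d>0$ for constants depending only on $d$. Their values may change between occurrences.

## 3 Correlations of finite order

### 3.1 Expected mixing coefficients

**Definition 1 (Tangent collection [14]).** The tangent collection $\widetilde Z_1,\dots,\widetilde Z_m$ consists of variables that are independent given $\mathcal P$, with conditional laws $P_1,\dots,P_m$.

**Definition 2 (Expected coefficient of order $k$).** For $k\le m$, let $\beta_k$ be the average, over all tuples of distinct indices $i_1,\dots,i_k$, of
$$\mathbb E\,\big\|\mathrm{Law}(Z_{i_1},\dots,Z_{i_k}\mid\mathcal P)-P_{i_1}\otimes\dots\otimes P_{i_k}\big\|_{TV}.$$

Here total variation is the largest difference between the probabilities of an event. Thus $\beta_2$ is the average of the pairwise coefficients of [14]. Taking marginals shows that $\beta_j\le\beta_k$ for $j\le k$. A sample is $k$-wise independent exactly when $\beta_k=0$.

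### 3.2 Tangent nets

Low-order moments control any finite approximation of $\mathcal H$. They do not directly control the remainders, because a set of tiny probability, chosen after seeing the data, could contain most of the sample. The next lemma says that more than $d$ independent points rarely fit into any one remainder.

**Lemma 1.** *Let $P$ be a probability measure, $k>d$ and $x\ge1$. Put*
$$\tau=Cx^{d/k-1}\log(ex).$$
*There is a map $\pi:\mathcal H\to\mathcal H$ with at most $C^kx^d$ values such that:*

1. *every remainder $h\triangle\pi(h)$ has probability at most $\tau$;*
2. *the set $T$ of $k$-tuples contained in a common remainder satisfies $P^{\otimes k}(T)\le\tau^k$.*

The proof uses the ghost sample of [20]. Its comparison between the number of $k$-subsets and the number of traces resembles the argument for the fractional Helly theorem in [17].

Since $T$ is one fixed event, its probability transfers to the actual sample.

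**Proposition 1.** *In the setting of Lemma 1, let $R$ be the largest number of examples in a remainder. Then $\|(R-k)_+\|_k\le m(\tau+\beta_k^{1/k})$, and*
$$\mathbb E\Phi\le\mathbb E\max_{h\in\pi(\mathcal H)}|\widehat P(h)-P(h)|+\frac km+2\tau+\beta_k^{1/k}.\tag{3.1}$$

## 4 Generalization bounds

Our first bounds allow an arbitrary past and different marginals.

**Theorem 4.1.** *If $m\ge d+1$, then*
$$\mathbb E\Phi\le C_d\,(\beta_{d+1}+1/m)^{1/(2(d+1)^2)}.\tag{4.1}$$
*If $m\ge4d$, then*
$$\mathbb E\Phi\le C\Big(\sqrt{d/m}+\beta_{4d}^{1/(8d)}\Big).\tag{4.2}$$

By (4.1), uniform convergence follows as soon as a typical group of $d+1$ examples is nearly independent. By (4.2), order $4d$ recovers the optimal bound for independent data, including its dependence on $d$. The exponent of $\beta_{4d}$ cannot be raised above $1/(d+1)$; see Appendix D.1.

### 4.1 Exactly $k$-wise independent examples

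**Theorem 4.2.** *If the sample is $k$-wise independent and $d<k\le2d$, then*
$$\mathbb E\Phi\le C\,(d/m)^{1-d/k}\log(em/d).$$
*If it is $(2d+2)$-wise independent, then $\mathbb E\Phi\le Cd\sqrt{d/m}$.*

The same method gives a net theorem, and hence a guarantee for consistent learners.

**Proposition 2.** *Let $k\ge4d$ be even and $0<\theta<1$. Suppose the sample is $k$-wise independent and $m\ge Ck\,\theta^{-1-4d/k}$. With probability at least $1-2^{1-k}$, it meets every $h\in\mathcal H$ with $P(h)\ge\theta$.*

Taking $k$ of order $d\log(e/\theta)$ recovers the classical sample size $O((d/\theta)\log(e/\theta))$ [5].

### 4.2 Correlated time series

**Sequence-to-sequence forecasting.** In the model of [14], $Z_i$ is the $i$-th series and $\mathcal P$ contains all observations before the last time step. The discrepancy $\Delta$ is the largest difference between a hypothesis's conditional risks at the next step and at the last step.

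Suppose the loss takes values in $[0,1]$ and, for each $u$, the sets $\{\text{loss}>u\}$ have VC dimension at most $d$. Partition the series into collections $I_1,\dots,I_K$, each of size at least $4d$. Applying (4.2) to every collection and integrating over $u$ gives
$$\mathbb E\sup_h\big[\mathcal L(h)-\widehat{\mathcal L}(h)\big]\le\mathbb E\Delta+C\sqrt{dK/m}+C\max_j\beta_{4d}(I_j)^{1/(8d)},$$
where $\mathcal L$ is the next-step risk and $\widehat{\mathcal L}$ the training loss. The order of the coefficient does not grow with the collections.

**Gaussian noise.** Suppose $Z_i$ is a function of the past and of a scalar $\varepsilon_i$, where $\varepsilon\sim N(0,\Sigma)$ is independent of the past and $\Sigma_{ii}=1$. Let $\bar\sigma^2$ be the average of $\Sigma_{ij}^2$ over $i\ne j$. The inequality $\|N(0,A)-N(0,I)\|_{TV}\le\frac32\|A-I\|_F$ of [9] gives $\beta_k\le\frac32k\bar\sigma$. Hence every VC class converges uniformly whenever $\bar\sigma\to0$, however slowly correlations decay with distance.

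## 5 Lower bounds

We first show that order $d+1$ is necessary, and that the exponent in Theorem 4.2 is sharp at this order.

**Theorem 5.1.** *If $k\le d$, then $U(d,k,m)=1$. If $d<k\le2d$, then for all sufficiently large $m$,*
$$U(d,k,m)\ge c_d\,m^{-\kappa},\qquad\kappa=\sum_{l=d+1}^k\frac1l<\ln\frac kd.$$

In particular, pairwise coefficients alone do not control classes of VC dimension two. The coefficient in [14, Theorem 4.1] must therefore be read as the joint distance from the tangent collection, which is the quantity its proof uses.

The second threshold is also exact.

**Theorem 5.2.** *For every $d\ge1$, $\sqrt m\,U(d,2d+1,m)\to\infty$ as $m\to\infty$.*

The closest earlier results concern maxima of random walks. There, four-wise independence gives the usual square-root bound, by chaining [7], and three-wise independence does not [19]. Theorems 4.2 and 5.2 locate the analogous transition for every VC dimension.

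Changing the learning algorithm can lower the first threshold by at most one.

**Proposition 3.** *Let $1\le k\le d-1$ and $m\ge k$. There is a class of VC dimension at most $d$ on which every learner, proper or not, has expected error at least $0.49$ for some realizable, identically distributed, $k$-wise independent sample of size $m$.*

## 6 Comparison to strong mixing

Now let $(Z_t)_{t\in\mathbb Z}$ be stationary, and write $\Phi_m$ for the gap on $Z_1,\dots,Z_m$. The strong mixing coefficient $\alpha(n)$ is the supremum of $|\Pr(A\cap B)-\Pr(A)\Pr(B)|$ over $A\in\sigma(Z_t:t\le0)$ and $B\in\sigma(Z_t:t\ge n)$.

VC classes satisfy the uniform central limit theorem under sufficiently fast $\beta$-mixing [4]. The corresponding theorem for strong mixing assumes bounds on bracketing numbers [3]. Finite VC dimension cannot replace that assumption.

**Theorem 6.1.** *For every sequence $r_m\to0$, there are a stationary reversible Markov chain with $\alpha(n)\le2^{-n}$ and a countable class of VC dimension at most two such that $\Pr(\Phi_m\ge r_m)\ge1/2$ for infinitely many $m$.*

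An assumption about $d+1$ observations restores the limit theorem. Define
$$b_k(n)=\sup_{t_{j+1}-t_j\ge n}\big\|\mathrm{Law}(Z_{t_1},\dots,Z_{t_k})-P^{\otimes k}\big\|_{TV}.$$

**Theorem 6.2.** *If $\alpha(n)$ and $b_{d+1}(n)$ decay faster than every power of $n$, then $\sqrt m(\widehat P-P)$ converges weakly in $\ell^\infty(\mathcal H)$ to a tight Gaussian process.*

## 7 Conclusion

Uniform convergence over all classes of VC dimension $d$ requires exactly $(d+1)$-wise independence. The rate $m^{-1/2}$ requires exactly $(2d+2)$-wise independence. Comparing small groups with a tangent collection also gives guarantees for approximately independent data, and identifies an assumption that completes strong mixing.

Some finer questions remain. For $d+1<k<2d$, our bounds do not determine the optimal exponent of $m$. We do not determine the logarithmic factors for $d<k\le2d+1$, or whether some learner can always succeed at order $k=d\ge2$.

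## A Standard tools

We use four classical facts.

**(A1)** By Sauer's lemma, $\mathcal H$ has at most $(es/d)^d$ traces on $s\ge d$ points.

**(A2)** Suppose a countable class has at most $N$ traces on any $2s$ points, and $\epsilon s\ge8$. Then $s$ independent draws from $P$ miss some member of probability greater than $\epsilon$ with probability at most $2N2^{-\epsilon s/2}$ [5].

**(A3)** For $0<\delta\le1$, a subfamily of $\mathcal H$ that is $\delta$-separated in the distance $P(h\triangle h')$ has at most $e(d+1)(2e/\delta)^d\le(C/\delta)^d$ members [11].

**(A4)** By Bernstein's inequality, a sum $S$ of independent centered variables, each bounded by one and with total variance at most $\mu$, satisfies $\|S\|_p\le C(\sqrt{p\mu}+p)$ for $p\ge1$.

## B Analysis of tangent nets

**Proof of Lemma 1.** Put $s=\lceil kx\rceil$. By (A1) and $(k/d)^d\le e^k$, the class $\mathcal H$ has at most $N=C^kx^d$ traces on $3s$ points.

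Apply (A2) to the symmetric differences $h\triangle h'$, which have at most $N^2$ traces on $2s$ points. With $\epsilon=C\log(ex)/x$, we obtain a fixed list $W$ of $s$ points that meets every symmetric difference of probability greater than $\epsilon$.

Choose one representative in $\mathcal H$ for each trace on $W$, and let $\pi(h)$ be the representative of the trace of $h$. Then $\pi$ has at most $N$ values, and every remainder has probability at most $\epsilon\le\tau$.

Now draw $V_1,\dots,V_{s+k}$ independently from $P$. The trace of $h\triangle\pi(h)$ on these points is determined by the trace of $h$ on these points together with $W$. Since $2s+k\le3s$, the remainders have at most $N$ traces. View traces as subsets of $[s+k]$, and call one *small* if its size is at most $2\epsilon s+k$.

If $(V_1,\dots,V_k)\in T$, take the first remainder containing these $k$ points, in a fixed enumeration. It is independent of the other $s$ points. By Markov's inequality, its trace is small with conditional probability at least $1/2$. Therefore
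$$\tfrac12P^{\otimes k}(T)\le\Pr\big([k]\text{ is contained in a small trace}\big).$$

By exchangeability, the right side is the expected fraction of $k$-subsets of $[s+k]$ contained in a small trace. One small trace contains at most a fraction $(2\epsilon+k/s)^k$ of them. Hence
$$P^{\otimes k}(T)\le2N(2\epsilon+1/x)^k\le\tau^k.\qquad\square$$

**Proof of Proposition 1.** At least $(R-k)_+^k$ ordered tuples of distinct indices satisfy $(Z_{i_1},\dots,Z_{i_k})\in T$. Comparing each tuple with its tangent version gives
$$\mathbb E(R-k)_+^k\le\sum_{i_1,\dots,i_k\in[m]}(P_{i_1}\otimes\dots\otimes P_{i_k})(T)+m^k\beta_k=m^k\big(P^{\otimes k}(T)+\beta_k\big).$$
This proves the first claim. Inequality (3.1) then follows from
$$\big|(\widehat P-P)(h)-(\widehat P-P)(\pi(h))\big|\le R/m+\tau.\tag{B.1}$$
$\square$

## C Generalization bounds

It suffices to treat a trivial past. Indeed, we may apply Theorem 4.1 to the conditional law given $\mathcal P$ and use Jensen's inequality, since both bounds are concave in the coefficient.

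For a set $g$, write
$$S(g)=m(\widehat P-P)(g)=\sum_i\big(\mathbf 1_g(Z_i)-P_i(g)\big),$$
and let $\widetilde S(g)$ be its tangent version. For integers $p\le k$, expand the $p$-th powers and group the terms according to which indices coincide. Each product is bounded by one and involves at most $k$ examples. Thus
$$|\mathbb ES(g)^p-\mathbb E\widetilde S(g)^p|\le2m^p\beta_k.\tag{C.1}$$

**Chaining.** Suppose $d<k\le4d$, and put $J=\lceil\log_2x\rceil$. Let $\mathcal N_J=\pi(\mathcal H)$. For $0\le j<J$, let $\mathcal N_j$ be a maximal $2^{-j}$-separated subfamily of $\mathcal H$.

Give each member of $\mathcal N_j$ a parent in $\mathcal N_{j-1}$ at distance at most $2^{1-j}$. The parent at level zero is the empty set. Let $\mathcal G_j$ consist of the two set differences between each member of $\mathcal N_j$ and its parent. By (A3) and Lemma 1,
$$|\mathcal G_j|\le(C2^j)^d,\qquad\max_{h\in\pi(\mathcal H)}|S(h)|\le2\sum_{j=0}^J\max_{g\in\mathcal G_j}|S(g)|.\tag{C.2}$$

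Every $g\in\mathcal G_j$ satisfies $mP(g)\le\mu_j$, where $\mu_j=m2^{1-j}$. If $x\le m/d$, then $\mu_j\ge d$, and (A4) gives $\|\widetilde S(g)\|_p\le C\sqrt{d\mu_j}$ for $p\le k$. For even $k$ and $x\le m/d$, bounding a maximum by an $\ell^k$ norm now gives
$$\frac1m\mathbb E\max_{g\in\mathcal G_j}|S(g)|\le C2^{jd/k}\Big(\sqrt{d2^{-j}/m}+\beta_k^{1/k}\Big).\tag{C.3}$$

**Proof of Theorem 4.1.** First take $k=d+1$ and $\eta=\beta_k+1/m$. We may assume $\eta\le1$. Each $\widehat P(h)$ has variance at most $1/m+\beta_2\le\eta$, so the first term of (3.1) is at most $C_d\sqrt{x^d\eta}$.

Choose $x=\eta^{-1/k}$. That term becomes $C_d\eta^{1/(2k)}$, and $\tau\le C\eta^{1/k^2}\log(e/\eta)$. All terms of (3.1) are then at most $C_d\eta^{1/(2k^2)}$, proving (4.1).

Next take $k=4d$ and $1\le x\le m/d$. Here $\tau\le Cx^{-1/2}$. Summing (C.3) and using (3.1) gives
$$\mathbb E\Phi\le C\big(\sqrt{d/m}+x^{1/4}\beta_k^{1/k}+x^{-1/2}\big).$$
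The choice $x=\min(m/d,\beta_k^{-1/k})$ proves (4.2). $\square$

**Proof of Theorem 4.2.** Take $x=m/d$. If $k\le2d$ is even, (C.3) is at most $Cx^{d/k-1}$ at every level.

If $k\le2d-1$ is odd, we use $S(g)\ge-\mu_j$ to write
$$|S(g)|^k\le S(g)^k+2\mu_jS(g)^{k-1}.$$
By (C.1), (A4) and $\mu_j\ge d$, its expectation is at most $C^kd^{(k-1)/2}\mu_j^{(k+1)/2}$. Since $(k+1)/2\le d$,
$$\sum_{g\in\mathcal G_j}\mathbb E|S(g)|^k\le C^km^dd^{(k-1)/2}\mu_j^{(k+1)/2-d}\le C^km^dd^{k-d}.$$
Taking $k$-th roots and dividing by $m$ again bounds each level by $Cx^{d/k-1}$. There are $O(\log(ex))$ levels, so (3.1) proves the first claim.

For $k=2d+2$, the bounds (C.3) form a geometric series with ratio $2^{-1/k}$. Their sum is at most $Cd\sqrt{d/m}$. Also $\tau=Cx^{-1/2-1/k}\log(ex)\le Cd\,x^{-1/2}$, and (3.1) proves the second claim. $\square$

**Proof of Proposition 2.** Apply Lemma 1 with $x=A\theta^{-2}$, where the absolute constant $A$ is large enough that $\tau\le\theta/16$. We may assume $k\le m\theta/8$. By Proposition 1 and Markov's inequality, $R\le m\theta/4$ except with probability $2^{-k}$.

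On that event, suppose the sample misses $h$ and $P(h)\ge\theta$. Then $g=\pi(h)$ contains at most $m\theta/4$ examples, whereas $\mu=mP(g)\ge15m\theta/16$. Thus $|S(g)|\ge\mu/2$.

For a fixed $g$ with $\mu\ge15m\theta/16$, (C.1) and (A4) bound the probability of this deviation by $(Ck/(m\theta))^{k/2}$. A union bound over the $C^kx^d$ values of $\pi$ gives
$$\big(Ck\,\theta^{-1-4d/k}/m\big)^{k/2}\le2^{-k}.\qquad\square$$

## D Lower bounds

### D.1 Proof of Theorem 5.1

Let $q\ge\max(m,3)$ be prime. Let $\mathcal H$ consist of the graphs in $\mathbb F_q^2$ of polynomials of degree less than $d$. Any $d$ points of a graph determine it, so the VC dimension is at most $d$. Every graph has uniform probability $1/q$.

Given a random function $y:\mathbb F_q\to\mathbb F_q$, draw independent uniform positions $t_1,\dots,t_m$. Put $Z_i=(t_i,y(t_i))$ at the first occurrence of each position. At later occurrences, use a fresh uniform second coordinate. If the values of $y$ are uniform and $k$-wise independent, so are the $Z_i$. The expected fraction of first occurrences is at least $1-m/(2q)$.

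For $k\le d$, let $y$ be a uniform polynomial of degree less than $d$. Then $\mathbb E\Phi\ge1-m/(2q)-1/q$, and letting $q\to\infty$ proves the first claim.

For $d<k\le2d$, take $q\in[m,2m]$. We construct $y$ by mixing experiments of the following form. In experiment $(b,\mathsf D)$, mark each position independently with probability $b$ and draw a polynomial $f$ from $\mathsf D$. Set $y=f$ at marked positions, and use independent uniform values elsewhere. We use the uniform law $\mathsf U_i$ on polynomials of degree less than $i$, and the uniform law $\mathsf E_i$ on polynomials of degree exactly $i$.

**Fourier coefficients.** Let $\chi$ be a nontrivial additive character of $\mathbb F_q$. We need $\mathbb E\chi(\sum_ta(t)y(t))=0$ for every $a$ with support size $1\le j\le k$.

Let $\ell$ be the least nonnegative integer with $\sum_ta(t)t^\ell\ne0$. The Vandermonde determinant gives $\ell\le j-1$. Averaging over the coefficients of $f$ yields:

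| Experiment | $\ell<i$ | $\ell=i$ | $\ell>i$ |
|---|---|---|---|
| $(b,\mathsf U_i)$ | $0$ | $b^j$ | $b^j$ |
| $(b,\mathsf E_i)$ | $0$ | $-b^j/(q-1)$ | $b^j$ |

**The mixture.** For a measure $\sigma$ on $[0,1]$, write $\sigma[j]=\int b^j\,d\sigma$. Choose polynomials $\psi_1,\dots,\psi_k$ such that $\int_0^1z^l\psi_j(z)\,dz=\mathbf 1_{j=l}$ for $1\le j,l\le k$. Let $B$ bound their absolute values on $[0,1]$.

Fix positive weights $w_{d-1},\dots,w_{k-1}$, independent of $q$, with sum at most $1/2$ and $w_i\ge2kB\sum_{l<i}w_l$. Define
$$b_i=q^{-\sum_{l=i+2}^k1/l},\qquad d-1\le i\le k-1.$$

Use experiment $(b_{d-1},\mathsf U_d)$ with probability $w_{d-1}$. For $i=d,\dots,k-1$, we mix $(b,\mathsf E_i)$ and $(b,\mathsf U_i)$ according to measures $e_i$ and $u_i$ on $[0,b_i]$. The measure $e_i$ is uniform with mass $w_i$, and we construct $0\le u_i\le e_i$ by induction. Put
$$\sigma_i=w_{d-1}\delta_{b_{d-1}}+\sum_{d\le l<i}(e_l+u_l).$$
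This measure is supported on $[0,b_{i-1}]$ and has mass at most $2\sum_{l<i}w_l$. For $j\ge i+1$ we have $(b_{i-1}/b_i)^j\le1/q$, so $\sigma_i[j]b_i^{-j}\le w_i/(kBq)$.

In the variable $z=b/b_i$, let $u_i$ have density
$$\frac{w_i}{q-1}-\sum_{j=i+1}^k\sigma_i[j]\,b_i^{-j}\psi_j(z).$$
This lies in $[0,2w_i/(q-1)]$, so $0\le u_i\le e_i$. By the choice of the $\psi_j$,
$$\sigma_i[j]+u_i[j]-\frac{e_i[j]}{q-1}=0,\qquad i+1\le j\le k.\tag{D.1}$$

The total weight used is at most one. With the remaining probability, take all values of $y$ independent and uniform. Fourier coefficients with $\ell<d$ vanish in every experiment. Those with $\ell=i\ge d$ equal the left side of (D.1). Hence the values of $y$ are uniform and $k$-wise independent.

The first experiment alone gives $\mathbb E\Phi\ge w_{d-1}(q^{-\kappa}/2-1/q)$. Since $\kappa<\ln2<1$ and $q\le2m$, the theorem follows. $\square$

**The exponent in (4.2).** Using only experiment $(b,\mathsf U_d)$ gives $\beta_k\le\binom k{d+1}b^{d+1}$, because dependence requires at least $d+1$ distinct marked positions. Meanwhile $\mathbb E\Phi\ge b-o(1)$ as $q\to\infty$, for every $m$. Taking $b$ small and $m$ large rules out any exponent above $1/(d+1)$.

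### D.2 Proof of Theorem 5.2

We first reduce the problem to matching Gaussian moments.

**Lemma 2.** *Let $P$ have full support on a finite set, and let $(G(h))_{h\in\mathcal H}$ be centered Gaussian with covariance $P(h\cap h')-P(h)P(h')$. Suppose $G'$ has the same joint moments as $G$ up to order $k\ge2$. Then*
$$\liminf_{m\to\infty}\sqrt m\,U(d,k,m)\ge\tfrac13\,\mathbb E\max_h|G'(h)|.$$

*Proof.* Let the coordinates of $\xi$ be an orthonormal basis of the centered functions in $L^2(P)$. Put $W_m=m^{-1/2}\sum_i\xi(Z_i)$. There are vectors $v_h$ such that $\sqrt m\,\Phi=F(W_m)$, where $F(w)=\max_h|\langle v_h,w\rangle|$. Also $G(h)=\langle v_h,W\rangle$ for a standard Gaussian vector $W$.

Write $W=LG+W^\perp$, where $L$ is linear and $W^\perp$ is independent of $G$ and orthogonal to every $v_h$. Taking $G'$ independent of $W^\perp$, put $W'=LG'+W^\perp$. This matches the moments of $W$ up to order $k$. Since $G'$ lies in the range of its covariance matrix, $F(W')=\max_h|G'(h)|$. By Carathéodory's theorem, we may replace $W'$ by a finitely supported vector with the same moments up to order $k$ and the same value of $\mathbb EF(W')$.

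For $W$ independent of $W'$, the vector $(W+W')/\sqrt2$ also matches these moments. Its density $\varphi_0$ relative to the standard Gaussian is bounded and continuous. Put $\varphi=(1+\varphi_0)/2\ge1/2$. Convexity of $F$ gives
$$\mathbb E[\varphi(W)F(W)]\ge\frac{\mathbb EF(W')}{2\sqrt2}.$$

Let $p_l$ range over the monomials of degree at most $k$, including the constant, and put $\psi_l(w)=p_l(w)e^{-|w|^2}$. The matrix $\mathbb E[p_l(W)\psi_{l'}(W)]$ is positive definite. For independent samples, the central limit theorem and (A4) show that $\mathbb E[p_l(W_m)\psi_{l'}(W_m)]$ converges to this matrix. They also give $\mathbb E[p_l(W_m)(\varphi(W_m)-1)]\to0$.

For large $m$ we can therefore choose $c_{l,m}\to0$ such that $\varphi_m=\varphi+\sum_lc_{l,m}\psi_l$ is nonnegative and
$$\mathbb E[p_l(W_m)\varphi_m(W_m)]=\mathbb E[p_l(W_m)]\quad\text{for every }l.$$
Reweighting $P^{\otimes m}$ by $\varphi_m(W_m)$ defines an exchangeable probability law. The symmetrization of any function of $k$ examples is a polynomial of degree at most $k$ in the counts of the domain points, hence in $W_m$. All marginals of order $k$ are therefore unchanged. Under the new law, $\sqrt m\,\mathbb E\Phi\to\mathbb E[\varphi(W)F(W)]$. $\square$

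**The class.** Fix $J\ge1$ and powers of two $2=n_0<n_1<\dots<n_J$, whose growth is specified below. Domain points are triples $(j,z,y)$, with $j\in[J]$, $z\in(\mathbb Z/n_j)^d$ and $y\in\mathbb Z/n_j$. Under $P$, first choose $j$ uniformly, then $z$ and $y$ uniformly. For $a\in(\mathbb Z/n_J)^d$, let
$$h_a=\{(j,z,y):\langle a,z\rangle\equiv y\pmod{n_j}\}.$$

This class has VC dimension at most $d$. After multiplication by $n_J/n_j$, membership of a point is a linear equation in $a$ modulo $n_J$. Lift the coefficient vectors of $d+1$ such equations to $\mathbb Z^d$. They satisfy an integer relation with coprime coefficients. One coefficient is odd, hence invertible modulo $n_J$, so one vector is a combination of the others. If some $a$ satisfies all $d+1$ equations, that equation therefore follows from the other $d$. The points cannot be shattered.

**Its Gaussian limit.** We have $P(h_a)=J^{-1}\sum_jn_j^{-1}$, and orthogonality of characters gives
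$$P(h_a\cap h_{a'})=\frac1J\sum_{j=1}^J\frac1{n_j^2}\sum_{u\in\mathbb Z/n_j}\mathbf 1\{u(a-a')\equiv0\bmod n_j\}.$$
Each indicator defines an equivalence relation, so it is a positive semidefinite kernel. The terms with $u=0$ sum to a constant that is at least $P(h_a)^2$, by Jensen's inequality. Each of the $n_j/2$ odd values of $u$ contributes the kernel $\mathbf 1\{a\equiv a'\bmod n_j\}$. We can thus represent
$$G(h_a)=\sum_{j=1}^J\frac{g_{j,\,a\bmod n_j}}{\sqrt{2Jn_j}}+N(a),\tag{D.2}$$
where the $g_{j,v}$ are independent standard Gaussians and $N$ is an independent centered Gaussian vector. Regard the residues modulo $n_j$ as the children of their reductions modulo $n_{j-1}$.

**Scalar laws.** Let $\gamma_r$ be the $r$-th standard Gaussian moment. There is $\eta=\eta(d)\in(0,1)$ such that every vector within sup distance $\eta$ of $(\gamma_1,\dots,\gamma_{2d})$ is the moment vector of a probability law. To see this, perturb the Gaussian density by the bounded functions $w^re^{-w^2}$, $0\le r\le2d$, as in Lemma 2. Choose $c>0$ with $2c^{2d}=\eta$.

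At level $j$, put
$$M=n_{j-1}^d,\qquad D=(n_j/n_{j-1})^d,\qquad t_j=c\sqrt{n_j}.$$
Then $t_j^{2d}/D=c^{2d}M$, whereas $t_j^r/D\to0$ for $r<2d$ as $n_j\to\infty$. For sufficiently large $n_j$, there is therefore a law $\rho_j^\circ$ with moments
$$\frac{\gamma_r-t_j^r/D}{1-1/D}\quad(1\le r<2d),\qquad\frac{\gamma_{2d}}{1-1/D}\quad(r=2d),$$
all within $\eta$ of the Gaussian ones. The law
$$\rho_j=D^{-1}\delta_{t_j}+(1-D^{-1})\rho_j^\circ$$
matches the Gaussian moments below order $2d$. Its moment of order $2d$ is $\gamma_{2d}+c^{2d}M$.

Since $M\ge2$, there is also a law $\rho_j'$ that matches the Gaussian moments below order $2d$ and has moment $\gamma_{2d}-c^{2d}M/(M-1)$ of order $2d$.

**Planting a path.** Choose $v_0$ uniformly modulo $n_0$. Given all choices before level $j$, draw the variables $g'_{j,v}$ independently. Use $\rho_j$ for the $D$ children of $v_{j-1}$, and $\rho_j'$ for all other residues. Let $v_j$ be the child of $v_{j-1}$ with the largest value, breaking ties uniformly. By symmetry, every $v_j$ is uniform on its level.

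The variables $g'$ have the same joint moments as $g$ up to order $2d$. For a pure power of order $2d$, the excess $c^{2d}M$ occurs with probability $1/M$ and cancels the deficit exactly. In any other monomial of degree at most $2d$, every exponent is below $2d$. Conditioning on earlier levels replaces its deepest factors by their Gaussian expectations, and induction on the level proves the claim.

With probability at least $1-1/e$, some child of $v_{j-1}$ is drawn from the component $\delta_{t_j}$. Otherwise all its children have law $\rho_j^\circ$, whose absolute first moment is at most two. Increasing $n_j$ if necessary, we obtain $\mathbb Eg'_{j,v_j}\ge t_j/2$.

Define $G'$ by replacing $g$ with $g'$ in (D.2), keeping $N$ independent. Then $G'$ matches $G$ up to order $2d$, and
$$\mathbb E\max_a|G'(h_a)|\ge\mathbb EG'(h_{v_J})\ge\sum_{j=1}^J\frac{t_j}{2\sqrt{2Jn_j}}=\frac{c\sqrt J}{2\sqrt2}.$$
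Multiply $G'$ by an independent uniform sign. This preserves the maximum and all moments of even total order, and makes those of odd total order vanish. The moments now match up to order $2d+1$. Lemma 2 gives
$$\liminf_{m\to\infty}\sqrt m\,U(d,2d+1,m)\ge c\sqrt J/9.$$
Since $c$ depends only on $d$ and $J$ is arbitrary, the theorem follows. $\square$

### D.3 Proof of Proposition 3

Take a prime $q\ge\max(m,200)$ and the class of $k$-dimensional affine subspaces of $\mathbb F_q^{2k+1}$. Among any $k+2$ points of such a subspace, one lies in the affine span of the others. The VC dimension is therefore at most $k+1\le d$.

Choose a uniform pair $F_0,F_1$ of these subspaces whose union affinely spans the whole space. They are disjoint. An example has a fair label $Y$ and a uniform point of $F_Y$, so the indicator of $F_1$ has zero error.

For each $y\in\{0,1\}$, draw $k$ independent uniform points of $F_y$. Interpolate them, at $k$ fixed parameters, by a polynomial curve $f_y$ of degree less than $k$. Its values at any $k$ distinct parameters are independent and uniform on $F_y$. For distinct $t_i\in\mathbb F_q$ and independent fair labels $Y_i$, the sample $(f_{Y_i}(t_i),Y_i)$ is thus $k$-wise independent with the required marginals.

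Let $(X,Y)$ be a fresh test example. The $2k$ interpolation points and $X$ are affinely independent with probability at least $1-4/q$, and this probability is the same for both values of $Y$. On that event, affine invariance makes the $2k+1$ points uniform among affinely independent tuples, for either value of $Y$. The sample depends only on the interpolation points and the training labels.

Every learner therefore errs with probability at least $\frac12(1-4/q)\ge0.49$, averaged over $F_0,F_1$. Some fixed pair attains this bound. $\square$

## E Analysis of strongly mixing sequences

**Proof of Theorem 6.1.** Choose increasing integers $m_j\ge2^{j+4}$ with $r_{m_j}\le2^{-j-2}$, for $j\ge1$.

For each prime $p\equiv1\pmod4$, there are finite $(p+1)$-regular graphs of arbitrarily large girth whose adjacency eigenvalues, apart from the simple eigenvalue $p+1$, have absolute value at most $2\sqrt p$ [16]. Choose such a graph $G_j$ with degree at least $4m_j$ and girth greater than $2m_j$. Its simple random walk has operator norm at most $1/2$ on centered functions.

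Let $W^j$ be independent stationary walks on these graphs. Independently, let the $L_t$ be i.i.d. with $\Pr(L_t=j)=2^{-j}$. Put $Z_t=(L_t,W_t^1,W_t^2,\dots)$. The transition operator of this reversible chain is a tensor product, so it also has norm at most $1/2$ on centered functions. Hence $\alpha(n)\le2^{-n}$.

Let $\mathcal H$ consist of the sets $\{L=j,\ W^j\in V\}$, where $V$ is the vertex set of a path in $G_j$ with at most $m_j$ vertices. If three points belong to one such set, one of their vertices lies between the other two. By the girth condition, every admissible path containing the outer vertices contains the middle one. Thus the VC dimension is at most two.

Since $G_j$ has at least $4m_j$ vertices, each set of level $j$ has probability at most $2^{-j-2}$. With probability at least $3/4$, the walk $W^j_1,\dots,W^j_{m_j}$ never backtracks, and so is a path. By Chebyshev's inequality, with probability at least $3/4$, a fraction at least $2^{-j-1}$ of these times have $L_t=j$. When both events occur, $\Phi_{m_j}\ge2^{-j-2}\ge r_{m_j}$. $\square$

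**Proof of Theorem 6.2.** Here constants may also depend on $d$ and the mixing coefficients. The central limit theorem holds for bounded stationary sequences with $\sum_n\alpha(n)<\infty$ [12], which gives finite-dimensional convergence. By (A3), $\mathcal H$ is totally bounded. It remains to prove asymptotic equicontinuity.

Apply Lemma 1 with $k=d+1$ and $x=m^{d+2}$. Then $m\tau\to0$. Put $n=\lceil m^{1/4}\rceil$. The expected number of tuples in $T$ whose times are at least $n$ apart is at most
$$m^k\big(\tau^k+b_k(n)\big)\to0.$$
If there are none, the times belonging to any remainder can be covered greedily by $k-1$ intervals of length $n$. Hence $R\le dn$ with probability tending to one. By (B.1), replacing $h$ with $\pi(h)$ changes $S(h)/\sqrt m$ by a quantity tending to zero in probability, uniformly in $h$.

We use the following case of [3, Lemma 3.1]. Let $Q$ be even, and suppose $\sum_nn^{Q-2}\alpha(n)^{2/(Q+2)}<\infty$. A sum of $m$ centered variables with these mixing coefficients, each bounded by one and of variance at most $\delta$, has $L^Q$ norm at most $C(1+\sqrt m\,\delta^{1/4})$.

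Take $Q=4d(d+2)$ and the chain constructed for (C.2). For fixed $j_0$, the levels above $j_0$ contribute, in expectation and after division by $\sqrt m$, at most
$$C\sum_{j=j_0+1}^J2^{jd/Q}\big(2^{-j/4}+m^{-1/2}\big)\le C\big(2^{-j_0/6}+m^{-1/4}\big).$$

If $P(h\triangle h')\le2^{-j_0}$ and $m$ is large, the ancestors of $\pi(h)$ and $\pi(h')$ in $\mathcal N_{j_0}$ are within distance $7\cdot2^{-j_0}$. There are at most $(C2^{j_0})^{2d}$ such pairs. Their largest normalized increment has expectation at most
$$C2^{j_0/6}\big(2^{-j_0/4}+m^{-1/2}\big).$$
Letting first $m\to\infty$ and then $j_0\to\infty$ proves asymptotic equicontinuity. $\square$
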